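# Critical subdiffusion and Lévy flights for weak Gaussian $r^{-d}$ hopping in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a particle on $\mathbb Z^d$ with independent site energies of regular density, for instance Gaussian, and independent Gaussian hopping of size $b/r^d$. For every sufficiently small fixed $b$, in both the orthogonal and the unitary class, we prove that the disorder-averaged probability to be farther than $R$ from the origin at a large time $t$ is comparable to $\min(1,t/R^d)$. We also find its exact asymptotics for $1\ll t\ll R^d$. In three dimensions the mean square displacement is therefore of exact order $t^{2/3}$. At energies of positive density of states the conductivity at imaginary frequency obeys Wegner's $1/3$ law. The main step is a scale-invariant localization theorem: if the weak hopping is cut off at any range $L$, the Green function decays as a stretched exponential of $r/L$, with constants independent of $L$.

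## I. INTRODUCTION

At an Anderson transition the conductance of a sample does not depend on its size. Scaling theory then predicts that a wave packet grows like $t^{1/d}$ and that the conductivity vanishes with frequency like $\omega^{(d-2)/d}$ [1,2]. The same behavior is expected, without fine tuning, when a weak hopping decays like $r^{-d}$. This is the borderline case of Anderson's paper [3]. It was analyzed by Levitov's renormalization group [4], and for $d=1$ it gives the critical power-law banded matrices [5].

The spreading is described by the density correlation functions

$$P_t(x)=\mathbb E\,|\langle x|e^{-itH}|0\rangle|^2,\qquad \mathcal D(x)=\mathbb E\,|G_{0x}(E+i\eta)|^2, \tag{1}$$

where $G(z)=(H-z)^{-1}$ and $\mathbb E$ is the disorder average. The second is the diffusion propagator at energy $E$ and imaginary frequency $2i\eta$.

Kravtsov, Yevtushenko, Snajberk and Cuevas [6] computed the propagator for $d=1$ to leading order of the virial expansion in $b$. They found Chalker's scaling form [7], together with a power-law tail which they identified with Lévy flights. For general $d$ they proposed

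$$P_t(x)\propto \frac{t}{|x|^{2d}}\quad(|x|^d\gg t),\qquad \langle r^2\rangle\propto t^{2/d}\quad(d>2). \tag{2}$$

Following Ref. [8], they cautioned that criticality is not guaranteed for $d=2$.

For $d\ge2$ the scale $t^{1/d}$ cannot come from a kinetic equation. A random walk with the golden-rule rates $b^2/r^{2d}$ spreads like $(t\ln t)^{1/2}$ for $d=2$ and like $t^{1/2}$ for $d\geq 3$. Interference must cancel this diffusion at every scale and leave the tail intact. A finite order of the virial expansion cannot establish this, because its terms contain powers of $b\ln t$. In this paper we prove the subdiffusion law and the tail, summed over distant sites, at fixed small $b$.

The model is as follows. Let $d\geq1$ and let $|x|$ be the maximum norm. The site energies $H_{xx}=v_x$ are independent, with a common density $f$ of finite variance such that

$$m:=\sup_{\zeta\notin\mathbb R}\Big|\int\frac{f(v)\,dv}{v-\zeta}\Big|<\infty . \tag{3}$$

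Any Gaussian density qualifies. The hopping amplitudes $H_{xy}=\overline{H_{yx}}$ are centered Gaussian variables, independent of each other and of the site energies. They are either all real ($\beta=1$) or all circularly symmetric complex ($\beta=2$). Their variances $\mathbb E|H_{xy}|^2=s(x-y)$ satisfy

$$s(x)\le \frac{b^2}{|x|^{2d}},\qquad s(x)=\frac{s_\infty(x/|x|)+o(1)}{|x|^{2d}}\quad(|x|\to\infty), \tag{4}$$

where $s_\infty$ is continuous and not identically zero. The infinite-volume ensembles of Ref. [6] with $\beta=1,2$ are special cases.

Let $\rho$ be the averaged density of states and put $\rho_\eta(E)=\pi^{-1}\mathbb E\operatorname{Im}G_{00}(E+i\eta)$. Write

$$\Theta(R,t)=\sum_{|x|>R}P_t(x),\qquad \bar s(R)=\sum_{|x|>R}s(x).$$

By Eq. (4), $R^d\bar s(R)$ has a positive limit. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

There is $b_0=b_0(d,m)\in(0,1]$ such that the following three theorems hold for this model whenever $b\le b_0$.

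**Theorem 1.** *For all sufficiently large $t$ and all $R>0$,*

$$\Theta(R,t)\asymp\min\{1,\;t/R^d\}. \tag{5}$$

*Consequently, for such $t$,*

$$\sum_x|x|^pP_t(x)\asymp t^{p/d}\qquad(0<p<d), \tag{6}$$

*and the moments with $p\ge d$ are infinite. As $t\to\infty$ and $R^d/t\to\infty$,*

$$\Theta(R,t)=(1+o(1))\;2\pi t\,\bar s(R)\int\rho(E)^2\,dE . \tag{7}$$

No time average is taken here, and there are no logarithmic corrections.

**Theorem 2.** *As $\eta R^d\to\infty$, uniformly in $E\in\mathbb R$ and $0<\eta\le1$,*

$$\sum_{|x|>R}\Big|\mathcal D(x)-\frac{\pi^2\rho_\eta(E)^2}{\eta^2}\,s(x)\Big|=o\Big(\frac1{\eta^2R^d}\Big). \tag{8}$$

*If $d\ge3$ and $\liminf_{\eta\to0}\rho_\eta(E)>0$, the regularized Kubo conductivity satisfies*

$$\eta^2\sum_x|x|^2\,\mathcal D(x)\asymp\eta^{(d-2)/d}\qquad(\eta\to0). \tag{9}$$

Both theorems rest on a localization estimate. A *bond* is an unordered pair of distinct sites, and it lies in a set if both its ends do. For a deterministic set $\Gamma$ of bonds, let $H_\Gamma$ retain all site energies and only the hopping on $\Gamma$. Let $G_\Gamma$ be its resolvent. We write $Q_r(x)=\{y:|y-x|\le r\}$, $1_A$ for the projection on a set $A$, and $\|\cdot\|_p$ for the Schatten norms.

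**Theorem 3.** *There are $q,\gamma,c,C>0$, depending only on $d$ and $m$, with the following property. For all $L,r\ge1$, $x\in\mathbb Z^d$, $z\notin\mathbb R$, and every set $\Gamma$ of bonds of length at most $L$,*

$$\mathbb E\min\Big\{1,\;r^{-d}\big\|1_{Q_r(x)}\big(G_\Gamma-G_{\Gamma\cap Q_{2r}(x)}\big)\big\|_1\Big\}^q\le Ce^{-c(r/L)^\gamma}. \tag{10}$$

Here $\Gamma\cap Q$ denotes the bonds of $\Gamma$ lying in $Q$. The factor $r^{-d}$ measures the resolvent in units of the inverse level spacing of the cube. The right side contains no power of $L$, and this is what makes Eq. (5) sharp.

The closest rigorous results concern other regimes. The fractional moment method [9] gives strong-disorder localization for hopping $r^{-\alpha}$ with $\alpha>d$. The results on the ultrametric ensemble in Ref. [10] exclude the critical exponent. Fan, Yang and Yin [11] obtain the propagator of one-dimensional power-law band matrices whose bandwidth grows as a power of the system size, and there it follows the classical walk. A proof of ordinary diffusion in the weakly disordered Anderson model has been proposed in Ref. [12]. Critical long-range dynamics is studied non-rigorously in Ref. [13]. We know of no earlier proof of the law $t^{1/d}$ for a disordered Hamiltonian in dimension $d\geq2$.

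Several ingredients of the proof are borrowed. The picture of hopping added scale by scale is Levitov's [4], and induction over a cutoff scale is used for classical diffusions in Ref. [14]. The two-sided resolvent expansion follows Ref. [15]. Stretched exponential bounds on geometric scales come from multiscale analysis [16]. What has to be added is a way to carry out these steps with constants that do not depend on the number of sites in a block.

Section II collects the averaging estimates. Section III controls the resolvent at the scale of the level spacing, and Section IV proves Theorem 3. Section V derives the golden rule with a remainder. Theorems 2 and 1 are proved in Sections VI and VII. Section VIII compares the results with Chalker's scaling and with classical walks, and Section IX concludes.

## II. AVERAGING OVER THE DISORDER

We use Hölder's inequality for Schatten norms. By the polar decomposition, any matrix can be factored as $Y=Y_1Y_2$ with $\|Y\|_p=\|Y_1\|_{p_1}\|Y_2\|_{p_2}$ whenever $1/p=1/p_1+1/p_2$. We also use the Ward identity

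$$\sum_y|G_{xy}|^2=\sum_y|G_{yx}|^2=\operatorname{Im}G_{xx}/\eta .$$

### A. The infinite-volume limit

Each $H_\Gamma$ is almost surely essentially self-adjoint on finitely supported vectors. To see this, let $\chi_n(x)=\max\{0,\min\{1,2-|x|/n\}\}$ and $A_n=i[H_\Gamma,\chi_n]$. The matrix $\mathbb EA_n^2$ is diagonal, with entries at most $C/n$ and trace at most $Cn^d$. The Khintchine inequality for Hermitian Gaussian series [17] states that $\mathbb E\operatorname{tr}A^{2k}\le(2k-1)!!\operatorname{tr}(\mathbb EA^2)^k$. With $k=d+2$ it shows that $\|A_n\|\to0$ almost surely along a subsequence. If $H_\Gamma^*\psi=\pm i\psi$, then $2\langle\psi,\chi_n\psi\rangle=|\langle\psi,A_n\psi\rangle|$, so $\psi=0$.

Finite-volume resolvents therefore converge strongly. We work in a finite cube $\Lambda$ unless stated otherwise.

### B. Site energies

By the Schur formula $G_{yy}=1/(v_y-\zeta)$, where $\zeta$ does not depend on $v_y$ and $\operatorname{Im}\zeta>0$ if $\operatorname{Im}z>0$. If $\mathbb E_y$ denotes the average over $v_y$, Eq. (3) gives

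$$|\mathbb E_yG_{yy}|\le m,\qquad \mathbb E_y\operatorname{Im}G_{yy}\le m. \tag{11}$$

The second bound is Wegner's estimate [18]. It says that the averaged spectral measure of each site has density at most $m/\pi$.

**Lemma 1.** *Let $G=G_\Gamma(E+i\eta)$ with $\eta>0$, and let $G'$ be the resolvent of any $H_{\Gamma'}$ at a point of the upper half-plane. Let $F=\sum_ya_yG_{yy}$, with deterministic weights such that $0\le a_y\le\nu\eta$ and $\sum_ya_y\le\nu$. Then for all $p>0$ and all $x$,*

$$\mathbb E|F|^p\le C_p\nu^p,\qquad \mathbb E\big[|F|^p\operatorname{Im}G'_{xx}\big]\le C_p\nu^p\,(\mathbb E\operatorname{Im}G'_{xx})^{3/4}, \tag{12}$$

*where $C_p$ depends only on $p$ and $m$.*

*Proof.* We may take $\nu=1$. Let $F^{(y)}$ be the same sum with the site $y$ deleted from the system. Deleting $y$ changes $G_{xx}$ by $G_{xy}G_{yx}/G_{yy}$. The Ward identity therefore gives

$$|F-F^{(y)}|\le\frac{\operatorname{Im}G_{yy}}{|G_{yy}|}\le1. \tag{13}$$

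Let $p\geq2$ and $\Phi(F)=\bar F|F|^{p-2}$. Since $F^{(y)}$ does not depend on $v_y$, Eqs. (11) and (13) imply

$$|\mathbb E_y[G_{yy}\Phi(F)]|\le m|F^{(y)}|^{p-1}+m(p-1)(|F^{(y)}|+1)^{p-2}\le mp\,\mathbb E_y(|F|+2)^{p-1}.$$

Summing with the weights $a_y$ gives $\mathbb E|F|^p\le mp\,\mathbb E(|F|+2)^{p-1}$. As $F$ is bounded, the first estimate follows for $p\geq2$, and hence for all $p>0$.

By Eqs. (11) and (13) again, $\mathbb E[|F|^{4p}\operatorname{Im}G'_{xx}]\le m\,\mathbb E(|F|+2)^{4p}$. Hölder's inequality gives the second estimate. ∎

### C. Hopping amplitudes

The hopping on a set of bonds can be written as $\sum_e\xi_eB_e$. Here the $\xi_e$ are independent standard real Gaussians, $\beta$ for each bond, and the $B_e$ are deterministic Hermitian matrices. Let $s_{xy}$ be the variances on this set, extended by zero, and let $\sigma^2=\max s_{xy}$. For any matrices $X,Y$,

$$\sum_e\|XB_eY\|_2^2\le2\sum_{x,y}s_{xy}\,\|X|x\rangle\|^2\,\|\langle y|Y\|^2\le2\sigma^2\|X\|_2^2\|Y\|_2^2. \tag{14}$$

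The self-energy $\mathcal S(Y)=\sum_eB_eYB_e$ has diagonal entries $\sum_ys_{xy}Y_{yy}$. Its off-diagonal entries are $s_{xy}Y_{yx}$ for $\beta=1$ and zero for $\beta=2$. Its off-diagonal part thus has Hilbert–Schmidt norm at most $\sigma^2\|Y\|_2$.

Let $U_e(\xi)$ be smooth matrices which, together with their derivatives, are polynomially bounded. Put $\mathsf I(U)=\sum_e(\xi_eU_e-\partial_eU_e)$. Meyer's inequality for the Gaussian divergence (Ref. [19], Sec. 1.5) states that for $p=2,4$,

$$\mathbb E\|\mathsf I(U)\|_2^p\le C\,\mathbb E\Big(\sum_e\|U_e\|_2^2+\sum_{e,e'}\|\partial_{e'}U_e\|_2^2\Big)^{p/2}, \tag{15}$$

with an absolute constant $C$. We apply it with all other random variables held fixed.

## III. THE RESOLVENT AT THE SCALE OF THE LEVEL SPACING

In this section and the next, constants depend only on $d$ and $m$. Fix $r\ge1$ and $\ell>0$, and let $\Lambda$ be a cube of radius $70r$. Call a bond *long* if its length exceeds $\ell$, and *short* otherwise.

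We measure energy in units of $r^{-d}$. Thus $g=r^{-d}G_\Gamma(z)$, and $W$ denotes $r^d$ times the hopping on some set of long bonds of $\Gamma$. The matrices $B_e$ and the map $\mathcal S$ refer to $W$. The entries of $W$ have variance at most $\kappa^2$, where

$$\kappa=b\,(r/\ell)^d .$$

The operator norm of $W$ can be of order $\kappa r^{d/2}$, so it is of no use. We show that inside products of resolvents $W$ nevertheless acts like a number of size $\kappa$.

The letter $\Xi$ will denote any nonnegative random variable satisfying $\mathbb E\,\Xi^\alpha\le C(1+\kappa)^C$ for some constants $\alpha,C>0$. Sums and products of a bounded number of such variables are again of this type.

We write the proofs for $\operatorname{Im}z>0$. The lower half-plane is treated in the same way, so the adjoints of all estimates hold as well. Put $\tilde g=r^{-d}G_\Gamma(z+ir^{-d})$. Then

$$g=(1-ig)\tilde g=\tilde g-i\tilde g(1-ig)\tilde g. \tag{16}$$

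By Wegner's estimate, the mean number of eigenvalues of $r^dH_\Gamma$ in an interval $I$ is at most $C|I|$. Hence $\mathbb P(\|g\|>u)\le C/u$, and $\mathbb E\|\tilde g\|_{4/3}^{4/3}\le C\int(1+u^2)^{-2/3}du<\infty$. With Eq. (16) this gives

$$\|g\|\le\|g\|_2\le\|g\|_{4/3}\le\Xi. \tag{17}$$

Let $\Sigma$ be the diagonal part of $\mathcal S(\tilde g)$, and let $g',\tilde g'$ correspond to any other set of bonds. We claim that

$$\mathbb E\|\tilde g\|_2^p\le C_p,\qquad \mathbb E\big\|\tilde g'\,|\Sigma|^k\big\|_2^4\le C_k\,\kappa^{8k}. \tag{18}$$

Indeed, $w_x:=\|\tilde g'|x\rangle\|^2\le r^{-d}\operatorname{Im}G'_{xx}(z+ir^{-d})$. The first bound is therefore Lemma 1 with $a_y=r^{-d}$. The lemma also applies to each $\Sigma_x$, with $\nu=C\kappa^2$. The second bound then follows from the Cauchy–Schwarz inequality and

$$\Big(\sum_xw_x|\Sigma_x|^{2k}\Big)^2\le\Big(\sum_xw_x\Big)^{3/2}\Big(\sum_xw_x|\Sigma_x|^{8k}\Big)^{1/2}.$$

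**Lemma 2.** *Let $Y$ be a random matrix that does not depend on the amplitudes in $W$. Then*

$$\|gWY\|_2\le\kappa\,\Xi\,\|Y\|_2. \tag{19}$$

*Let further $W_*$ be the part of $W$ on a subset of its bonds. Let $X=1_Ag'1_{A'}$, where $A,A'$ are deterministic sets and $g'$ contains no bond of $W_*$. Then*

$$\|XW_*(1-gW)Y\|_{4/3}\le\kappa\,\Xi\,\|X\|_{4/3}^{9/10}\,\|Y\|_2. \tag{20}$$

*The moment bounds on $\Xi$ do not depend on $X$ or $Y$.*

*Proof.* Normalize $\|Y\|_2=1$. With $U_e=\tilde gB_eY$ we have $\partial_{e'}U_e=-\tilde gB_{e'}\tilde gB_eY$, and so

$$\tilde gWY=\mathsf I(U)-\tilde g\,\mathcal S(\tilde g)Y.$$

By Eq. (14), the two sums in Eq. (15) are at most $2\kappa^2\|\tilde g\|_2^2$ and $4\kappa^4\|\tilde g\|_2^4$. The last term has Hilbert–Schmidt norm at most $\|\tilde g\Sigma\|_2+\kappa^2\|\tilde g\|_2$. Equation (18) yields

$$\mathbb E\|\tilde gWY\|_2^4\le C\kappa^4(1+\kappa)^4. \tag{21}$$

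Together with Eqs. (16) and (17), this proves Eq. (19).

For Eq. (20), put $Z=1-\tilde gW$. By Eq. (16),

$$XW_*(1-gW)Y=XW_*ZY+i\,(XW_*\tilde g)(1-ig)(\tilde gWY).$$

By Eq. (21) and its adjoint, the second term has trace norm at most $\kappa^2\Xi\|X\|_2$.

In the first term, factor $X=X_1X_2$ with $\|X_2\|_2=1$ and $\|X_1\|_4=\|X\|_{4/3}$. Let $\mathcal S_*$ be the self-energy map of $W_*$. Then

$$XW_*ZY=X_1J-X\mathcal S_*(\tilde g)ZY,\qquad J=X_2\,[W_*+\mathcal S_*(\tilde g)]\,ZY.$$

For a variable $\xi_e$ of $W_*$ we have $\partial_eZ=-\tilde gB_eZ$. Hence $J=\mathsf I(U)$ with $U_e=X_2B_eZY$, the divergence being taken in the variables of $W_*$. Equations (14), (15), (18) and (21) give

$$\mathbb E\|J\|_2^2\le C\,\mathbb E\big[(\kappa^2+\kappa^4\|\tilde g\|_2^2)\,\|ZY\|_2^2\big]\le C\kappa^2(1+\kappa)^C.$$

Thus $\|X_1J\|_{4/3}\le\kappa\Xi\|X\|_{4/3}$.

The remaining term has trace norm at most $\Xi\|X\mathcal S_*(\tilde g)\|_2$. The off-diagonal part of $\mathcal S_*(\tilde g)$ contributes at most $\kappa^2\Xi\|X\|$. For the diagonal part $\Sigma_*$, Hölder's inequality over the columns gives

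$$\|X\Sigma_*\|_2\le\|X\|_2^{9/10}\,\big\|X|\Sigma_*|^{10}\big\|_2^{1/10}\le\kappa^2\,\Xi\,\|X\|_2^{9/10}.$$

In the last step we used $\|X|\Sigma_*|^{10}\|_2\le(1+\|g'\|)\,\|\tilde g'|\Sigma_*|^{10}\|_2$ and Eq. (18). Finally, $\|X\|_{4/3}\le\Xi\|X\|_{4/3}^{9/10}$ by Eq. (17). ∎

## IV. LOCALIZATION FOR TRUNCATED HOPPING

We now prove Theorem 3 by passing from a range $\ell$ to a larger range $L$. Only the long bonds are expanded. The effect of cutting short bonds, which are far too strong to expand, is taken from the result at range $\ell$.

### A. A geometric resolvent identity

Let $\ell<L\le r$, and let $\Gamma$ be a set of bonds in $\Lambda$ of length at most $L$. Let $W$ now contain all long bonds of $\Gamma$. Fix $x$ with $Q_{6r}(x)\subset\Lambda$ and put $A=Q_r(x)$.

Define a local system consisting of the short bonds of $\Gamma$ in $Q_{5r}(x)$ and the long bonds of $\Gamma$ in $Q_{3r}(x)$. Let $g_1$ be its rescaled resolvent and $W_1$ its long hopping. A superscript $0$ means that all long bonds are removed. Put

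$$X=1_A\,g_1\,1_{Q_{2r}(x)^c},\qquad D=1_{Q_{3r}(x)}\,(g_1^0-g^0).$$

The resolvent identity, combined with $g_1=(1-g_1W_1)g_1^0$ and $g=g^0(1-Wg)$, gives

$$g_1-g=g_1(W-W_1)g+(1-g_1W_1)(g_1^0-g^0)(1-Wg).$$

Since $L\le r$, no bond of $W-W_1$ touches $Q_{2r}(x)$. Moreover, the columns of $X$ vanish outside $Q_{5r}(x)$. Let $W_*$ be the part of $W-W_1$ lying in $Q_{6r}(x)$. We obtain

$$1_Ag=1_Ag_1-XW_*g-1_A(1-g_1W_1)\,D\,(1-Wg). \tag{22}$$

The matrix $X$ does not depend on $W_*$, and $D$ depends on no long bond. Factor each of them into two Hilbert–Schmidt matrices and apply Eq. (19) and its adjoint. The last two terms of Eq. (22) then have trace norms at most $\Xi\|X\|_1$ and $\Xi\|D\|_1$. Hence

$$\|1_A(g-g_1)\|_1\le\Xi\,(\|X\|_1+\|D\|_1). \tag{23}$$

Take a second center $y$ with $|x-y|>12r$ and $Q_{6r}(y)\subset\Lambda$. Put $A'=Q_r(y)$, and let $g_2,W_2$ describe the local system around $y$. The adjoint form of the expansion is

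$$g1_{A'}=g_21_{A'}-g(W-W_2)X'-(1-gW)\,D'\,(1-W_2g_2)1_{A'},$$

where $X'=1_{Q_{2r}(y)^c}\,g_21_{A'}$ and $D'=(g_2^0-g^0)1_{Q_{3r}(y)}$.

The cubes $Q_{6r}(x)$ and $Q_{6r}(y)$ are disjoint. Therefore $1_Ag_11_{A'}$, $W_*g_21_{A'}$ and $W_*X'$ all vanish, and

$$XW_*g1_{A'}=XW_*\,[1-g(W-W_2)]\,X'-XW_*(1-gW)\,D'\,(1-W_2g_2)1_{A'}.$$

In the first term, write $X'=Y_1Y_2$ with $\|Y_1\|_2\|Y_2\|_4=\|X'\|_{4/3}$, and apply Eq. (20) with $W-W_2$ in place of $W$. The trace norm is at most $\kappa\Xi\|X\|_{4/3}^{9/10}\|X'\|_{4/3}$. In the second term, factor $D'$ into two Hilbert–Schmidt matrices. By Eqs. (17), (19) and (20), its trace norm is at most $\Xi\|D'\|_1$.

Put $\theta=\min\{1,\|X\|_1\}$ and $\theta'=\min\{1,\|X'\|_1\}$. Equation (17) gives $\|X\|_{4/3}\le\Xi\theta$ and $\|X'\|_{4/3}\le\Xi\theta'$. Substituting in Eq. (22), we find

$$\|1_Ag1_{A'}\|_1\le\Xi\,\big(\kappa\,\theta^{9/10}\theta'+\|D\|_1+\|D'\|_1\big). \tag{24}$$

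The variables $\theta$ and $\theta'$ are independent, because they are determined by the disorder in disjoint cubes.

### B. Recursion inequalities

Choose an exponent $\alpha\le1$ that is valid for the variables $\Xi$ in Eqs. (23) and (24), and fix $q=\alpha/10$. For $Z\geq0$ write $[Z]=\mathbb E\min\{1,Z\}^q$. This functional is subadditive. By Hölder's inequality, without any independence,

$$[\Xi Z]\le C(1+\kappa)^C\,[Z]^{9/10}.$$

Let $\delta(L,r)$ be the supremum of the left side of Eq. (10) over $x$, $z$ and finite $\Gamma$. For fixed $L$, let

$$\tau(r)=\sup\big[\,r^{-d}\|1_{Q_r(x)}G_\Gamma1_{Q_{2r}(x)^c}\|_1\big],$$

where the supremum is over $x$, $z\notin\mathbb R$, and sets $\Gamma$ of bonds of length at most $L$ lying in $Q_{5r}(x)$.

By definition $[\theta],[\theta']\le\tau(r)$. Independence then gives $[\kappa\theta^{9/10}\theta']\le\kappa^q\tau(r)^{19/10}$.

To bound $D$, cover $Q_{3r}(x)$ by a bounded number of cubes of radius $r$ centered in it. The two sets of short bonds in $D$ agree on the concentric cubes of radius $2r$. Hence $[\|D\|_1]\le C\delta(\ell,r)$, and the same holds for $D'$.

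To estimate $\tau(12r)$, cover the inner cube $Q_{12r}$ and the concentric shell $Q_{60r}\setminus Q_{24r}$ in the same way. Equation (24) applies to each pair of covering cubes. Since $\frac9{10}\cdot\frac{19}{10}>\frac32$, we get

$$\tau(12r)\le C(1+\kappa)^C\Big(\kappa^{9q/10}\,\tau(r)^{3/2}+\delta(\ell,r)^{1/2}\Big),\qquad r\ge L. \tag{25}$$

Next let $R\ge12L$. For $k\ge0$ put $\Gamma_k=\Gamma\cap Q_{2^{k+1}R}(x)$ and $r_k=2^kR/12$, and write

$$G_\Gamma-G_{\Gamma_0}=\sum_{k\ge0}(G_{\Gamma_{k+1}}-G_{\Gamma_k}).$$

For the $k$th term, cover $Q_R(x)$ by a bounded number of cubes of radius $r_k$ centered in it. Both $\Gamma_k$ and $\Gamma_{k+1}$ lie in $Q_{48r_k}(x)$, and they define the same local system around each center. Applying Eq. (23) to both gives

$$\delta(L,R)\le C\sum_{k\ge0}2^{kd}(1+\kappa_k)^C\Big(\tau(r_k)^{1/2}+\delta(\ell,r_k)^{1/2}\Big), \tag{26}$$

where $\kappa_k=b(r_k/\ell)^d$.

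### C. Induction over the range of hopping

Define $\gamma$ by $12^\gamma=5/4$. We shall find $U_0$, $M$ and $b_0$ such that, for every $L=M^j/2$ with $j\ge0$,

$$\delta(L,UL)\le e^{-U^\gamma}\qquad(U\ge U_0). \tag{27}$$

For $j=0$ there are no bonds, and $\delta=0$.

Assume Eq. (27) at the range $\ell=L/M$. Suppose that $M\ge U_0$ and $\kappa_0:=b_0M^d\le1$. For $r=uL$ with $u\ge1$ we then have $\kappa\le\kappa_0u^d$ and $\delta(\ell,r)\le e^{-(Mu)^\gamma}$. Equations (25) and (26) become

$$\tau(12uL)\le C_1u^{C_1}\Big(\kappa_0^{q/2}\,\tau(uL)^{3/2}+e^{-(Mu)^\gamma/2}\Big),$$

$$\delta(L,UL)\le C_1\sum_{k\geq0}u_k^{C_1}\Big(\tau(u_kL)^{1/2}+e^{-(Mu_k)^\gamma/2}\Big),$$

where $U\geq12$ and $u_k=2^kU/12$. The constant $C_1$ does not depend on $L$, $M$ or $b_0$.

We choose the parameters in the following order.

1. Take $u_*\ge12$ such that $2C_1u^{C_1}\le e^{3u^\gamma/4}$ for all $u\ge u_*$.
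2. Take $U_0\ge12u_*$ such that $2C_1\sum_k(2^kU)^{C_1}e^{-\frac65(2^kU)^\gamma}\le e^{-U^\gamma}$ for all $U\ge U_0$.
3. Take $M\ge U_0$ with $M^\gamma\ge9$ so large, and then $b_0$ so small, that $\kappa_0\le1$ and $C_1u_*^{C_1}\big(\kappa_0^{q/2}+e^{-M^\gamma/2}\big)\le e^{-3(12u_*)^\gamma}$.

Since $\tau\le1$, the third choice gives $\tau(uL)\le e^{-3u^\gamma}$ for $u_*\le u\le12u_*$. If this bound holds at some $u\ge u_*$, the first choice gives

$$\tau(12uL)\le2C_1u^{C_1}e^{-9u^\gamma/2}\le e^{-15u^\gamma/4}=e^{-3(12u)^\gamma}.$$

The bound therefore holds for all $u\ge u_*$. Since $\frac32u_k^\gamma=\frac65(2^kU)^\gamma$, the second choice gives Eq. (27) at the range $L$. This closes the induction.

The function $\delta(L,r)$ is nondecreasing in $L$ and at most one. Equation (10) thus follows for all $L,r\geq1$ and finite $\Gamma$. It extends to infinite $\Gamma$ by strong convergence, lower semicontinuity of the trace norm and Fatou's lemma. Theorem 3 is proved. ∎

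## V. THE GOLDEN RULE FOR THE LONGEST BONDS

We return to the original units and to the infinite lattice. Let $G^0$ be the resolvent with all bonds of length at most $L$, and let $V$ be the remaining hopping. Matrix elements of $G^0VG^0$ are understood as Gaussian series, which converge in mean square by Eq. (14). Put

$$\lambda=\frac1{\eta L^d},\qquad w(E)=\big(\mathbb E\operatorname{Im}G_{00}+\mathbb E\operatorname{Im}G^0_{00}\big)^{3/4}.$$

By Eq. (11), $w\le C$ and $\rho_\eta\le Cw$.

**Lemma 3.** *If $b\le1$, $L\ge1$ and $\lambda\le1$, then*

$$\eta\sum_y\mathbb E|(G-G^0)_{0y}|^2\le C\lambda\,w, \tag{28}$$

$$\eta\sum_y\mathbb E|(G-G^0+G^0VG^0)_{0y}|^2\le C\lambda^{3/2}\,w. \tag{29}$$

*Proof.* Work first in a finite cube $\Lambda$. Let $s_{xy}$, $B_e$ and $\mathcal S$ refer to $V$, and define

$$F_x=\frac1\eta\Big|\sum_ys_{xy}G_{yy}\Big|+\frac1\eta\Big|\sum_ys_{xy}G^0_{yy}\Big|,\qquad N_x=\frac{\operatorname{Im}G_{xx}+\operatorname{Im}G^0_{xx}}\eta .$$

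We have $\sum_ys_{xy}\le C\lambda\eta$ and $s_{xy}\le(\lambda\eta)^2$. Lemma 1 therefore applies with $\nu=C\lambda\eta$. With $\Omega=\sum_x(\eta\,\mathbb EN_x)^{3/4}$, it gives

$$\eta\sum_x\mathbb E\,N_xF_x^k\le C\lambda^k\Omega\qquad(k=0,1,2). \tag{30}$$

Let $\Delta=G^0-G=G^0VG$. The operator in Eq. (29) is $G^0V\Delta$. Since $\partial_eG=-GB_eG$,

$$\Delta=\mathsf I(G^0B_eG)-G^0\mathcal S(G)G,\qquad G^0V\Delta=\mathsf I(G^0B_e\Delta)+G^0\mathcal S(G)G.$$

Equation (14) and the Ward identity give, for any $Y$,

$$\sum_e\|G^0B_eY\|_2^2\le2\sum_yF_y\,\|\langle y|Y\|^2,$$

$$\sum_{e,e'}\|G^0B_eGB_{e'}G\|_2^2\le4\sum_{y,y'}F_y|G_{yy'}|^2F_{y'}\le4\sum_yN_yF_y^2.$$

Separating the diagonal and off-diagonal parts of $\mathcal S(G)$, we also have

$$\|G^0\mathcal S(G)G\|_2^2\le2\sum_yN_yF_y^2+2\lambda^4\sum_yN_y.$$

By Eq. (30), the last two quantities have expectation at most $C\lambda^2\Omega/\eta$. Equation (15) with $Y=G$ now yields $\eta\,\mathbb E\|\Delta\|_2^2\le C\lambda\Omega$.

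For $Y=\Delta$, use $\|\langle y|\Delta\|^2\le2N_y$ and the Cauchy–Schwarz inequality:

$$\eta\,\mathbb E\sum_yF_y\|\langle y|\Delta\|^2\le\big(\eta\,\mathbb E\|\Delta\|_2^2\big)^{1/2}\Big(2\eta\,\mathbb E\sum_yN_yF_y^2\Big)^{1/2}\le C\lambda^{3/2}\Omega.$$

Hence $\eta\,\mathbb E\|G^0V\Delta\|_2^2\le C\lambda^{3/2}\Omega$.

As the boundary of $\Lambda$ recedes, each matrix element converges in mean square. For $G^0VG^0$ this follows from Eq. (14) and strong convergence. Divide by $|\Lambda|$ and note that $\Omega/|\Lambda|\to w$. Translation invariance and Fatou's lemma complete the proof. ∎

## VI. THE PROPAGATOR AT IMAGINARY FREQUENCY

We prove Theorem 2 by first treating the shell $R<|x|\le2R$. Let $0<\eta\le1$, let $n=\eta R^d$ be large, and choose

$$L=R\,n^{-1/(8d)},\qquad r=\lceil R\,n^{-1/(16d)}\rceil .$$

Then $L\ge1$, $\lambda=n^{-7/8}$, $r/L\ge n^{1/(16d)}$, $1\le\eta r^d\le n$, and $r/R\to0$. With this choice, bonds longer than $L$ are perturbative, while the shorter ones cannot carry the particle as far as $r$.

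Tile the lattice by cubes of radius $r$, one of which is $A=Q_r(0)$. For a tile $K$, let $G^K$ be the resolvent with the bonds of length at most $L$ lying in the concentric cube of radius $2r$.

Put $Z=\eta\|1_K(G^0-G^K)\|_2$. By Theorem 3, $[Z]$ decays faster than any power of $n$. Lemma 1 with $a_y=\eta$ on $K$ gives

$$\mathbb E(\eta\|1_KG^0\|_2)^8+\mathbb E(\eta\|1_KG^K\|_2)^8\le Cn^4.$$

Since $Z^4\le\min\{1,Z\}^{q/2}(1+Z)^4$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big(\eta\|1_K(G^0-G^K)\|_2\big)^4\le C_kn^{-k}\qquad\text{for every }k. \tag{31}$$

The same bounds hold with $1_K$ on the right.

Introduce the seminorm

$$\|Y\|_*^2=\frac\eta{|A|}\sum_{x\in A}\;\sum_{R<|y-x|\le2R}\mathbb E|Y_{xy}|^2.$$

By translation invariance, $\|G\|_*^2=\eta\sum_{R<|x|\le2R}\mathcal D(x)$. The sum over $y$ meets at most $Cn$ tiles. For large $n$, their doubled cubes are at distance greater than $L$ from the doubled cube of $A$. For $x\in A$ and $y$ in such a tile $K$, define the single-flight amplitude

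$$T_{xy}=-(G^AVG^K)_{xy}.$$

Between $1_A$ and $1_K$ we have $G^A=0$, and hence

$$G-T=(G-G^0+G^0VG^0)+(G^0-G^A)-(G^0-G^A)VG^0-G^AV(G^0-G^K).$$

The first term is controlled by Eq. (29) and the second by Eq. (31). In the last two, average over $V$ by Eq. (14), where $\sigma\le\eta$, and then use Eq. (31). Since $\eta|A|\ge1$, the result is

$$\|G-T\|_*^2\le C\big(n^{-21/16}\,w+n^{-10}\big). \tag{32}$$

The two local systems and the bonds joining them are independent. For $y\in K$ put $\mu_y=\mathbb E\operatorname{Im}G^K_{yy}\le m$. Equation (4) and the Ward identity give

$$\mathbb E|T_{xy}|^2=\sum_{u,u'}s(u-u')\,\mathbb E|G^A_{xu}|^2\,\mathbb E|G^K_{u'y}|^2=\frac{\mu_x\mu_y}{\eta^2}\,\big[s(x-y)+o(R^{-2d})\big]. \tag{33}$$

The numbers $\sqrt{\mu_y}$ and $\sqrt{\pi\rho_\eta}$ are the mean-square norms of the rows $\sqrt\eta\,\langle y|G^K$ and $\sqrt\eta\,\langle y|G$. By Eqs. (28) and (31), for every tile,

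$$\frac1{|K|}\sum_{y\in K}\big(\sqrt{\mu_y}-\sqrt{\pi\rho_\eta}\big)^2\le C\big(n^{-7/8}\,w+n^{-10}\big). \tag{34}$$

Equations (32)–(34) imply

$$\|T\|_*^2+\|G\|_*^2\le C\big(w/n+n^{-10}\big). \tag{35}$$

Now replace $\mathbb E|G_{xy}|^2$ by $\mathbb E|T_{xy}|^2$ in the weighted sum defining $\|G\|_*^2$. The sum of the absolute errors is at most $\|G-T\|_*(\|G\|_*+\|T\|_*)=O(n^{-37/32})$. By Eq. (34), replacing $\mu_x\mu_y$ by $\pi^2\rho_\eta^2$ costs a further $o(1/n)$. Thus

$$\eta\sum_{R<|x|\le2R}\Big|\mathcal D(x)-\frac{\pi^2\rho_\eta^2}{\eta^2}\,s(x)\Big|=o(1/n), \tag{36}$$

uniformly in $E$ and $\eta\le1$. Summing over the shells of inner radius $2^kR$ proves Eq. (8).

Suppose now that $\rho_\eta(E)$ is bounded below as $\eta\to0$. Equation (8) and the sum rule $\eta\sum_x\mathcal D(x)=\pi\rho_\eta\le m$ give

$$\eta\sum_{|x|>R}\mathcal D(x)\asymp\min\{1,\,1/(\eta R^d)\}\qquad\text{for all }R>0.$$

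Integration against $2R\,dR$ proves Eq. (9) for $d\ge3$. ∎

## VII. SPREADING IN THE TIME DOMAIN

### A. Time averages

By Plancherel's theorem,

$$\bar\Theta(R,\eta):=2\eta\int_0^\infty e^{-2\eta t}\,\Theta(R,t)\,dt=\frac\eta\pi\int dE\sum_{|x|>R}\mathcal D(x).$$

To integrate Eq. (36) over $E$ we must control large energies. The averaged spectral measures of $H$ and of its truncations have uniformly bounded second moments. Hence $\int(1+|E|)^{1/2}w^{4/3}dE\le C$, uniformly in $L$ and $\eta\le1$. For $E_0\ge1$ it follows that

$$\int_{|E|>E_0}w\,dE\le CE_0^{-1/8},\qquad \int_{|E|>E_0}\rho_\eta\,dE\le CE_0^{-1/2}.$$

Use Eq. (35) for $|E|\le n^4$, and $\|G\|_*^2\le\pi\rho_\eta$ for $|E|>n^4$. This gives

$$\int_{|E|>E_0}\|G\|_*^2\,dE\le C\big(E_0^{-1/8}n^{-1}+n^{-2}\big).$$

On $|E|\le E_0$ use Eq. (36). Let $n\to\infty$, then $E_0\to\infty$, and sum over the shells. We obtain, as $\eta R^d\to\infty$ and uniformly in $\eta\le1$,

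$$\bar\Theta(R,\eta)=\frac{\pi\,\bar s(R)}\eta\int\rho_\eta^2\,dE+o\Big(\frac1{\eta R^d}\Big). \tag{37}$$

Since $\bar\Theta\le1$, this also shows that $\bar\Theta(R,\eta)\le C/(\eta R^d)$ for all $R>0$.

### B. Removing the time average

Let $U_t=e^{-itH}$. Translation invariance and $U_{-t}=U_t^*$ show that $\Theta$ is even in $t$. We claim that for $0<\epsilon\le1/10$, $R\ge\epsilon^{-2}$ and all real $t,h$,

$$\Theta(R,t+h)^{1/2}\le\Theta(\epsilon^2R,h)^{1/2}+(1+C\epsilon)\,\Theta\big((1-3\epsilon)R,\,t\big)^{1/2}. \tag{38}$$

To prove this, take $A=Q_{\epsilon R}(0)$, $A'=Q_{(\epsilon+\epsilon^2)R}(0)$ and $O=\{y:|y|>(1-\epsilon)R\}$. Inserting $1=1_{A'}+1_{(A')^c}$ between $U_t$ and $U_h$ gives

$$\|1_OU_{t+h}1_A\|_2\le\|1_{(A')^c}U_h1_A\|_2+\|1_OU_t1_{A'}\|_2.$$

The mean square of the left side is at least $|A|\,\Theta(R,t+h)$. The mean squares of the terms on the right are at most $|A|\,\Theta(\epsilon^2R,h)$ and $|A'|\,\Theta((1-3\epsilon)R,t)$. Since $|A'|\le(1+C\epsilon)|A|$, Minkowski's inequality proves Eq. (38).

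Apply Eq. (38) with $\epsilon=1/10$ to the splitting $t=(t-h)+h$, and average over $h\in[0,t]$. For $t\ge1$ and $R\ge100$ this gives

$$\Theta(R,t)\le C\,\bar\Theta(R/100,\,1/t)\le C\,t/R^d. \tag{39}$$

After enlarging $C$, the bound $\Theta(R,t)\le Ct/R^d$ holds for all $R>0$.

Now take any sequence along which $t\to\infty$ and $R^d/t\to\infty$. Put $c_*=2\pi\int\rho^2dE$. This number is finite and positive, because $\rho$ is a bounded probability density. For fixed $a>0$ define

$$\varphi_a(u)=\frac{\Theta(aR,ut)}{t\,\bar s(aR)},\qquad u\ge0 .$$

We have $\rho_\eta\to\rho$ in $L^2$. Equation (37) with $\eta=p/(2t)$ therefore shows that $\int_0^\infty e^{-pu}\varphi_a(u)\,du\to c_*/p^2$ for every $p>0$. Convergence of Laplace transforms of positive measures implies convergence on bounded intervals whose endpoints carry no limiting mass (Ref. [20], Sec. XIII.1). Hence

$$\int_I\varphi_a(u)\,du\to c_*\int_Iu\,du\qquad\text{for every bounded interval }I\subset[0,\infty). \tag{40}$$

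Fix $\epsilon$ and take $I=[1+\epsilon^{2d+2},\,1+2\epsilon^{2d+2}]$. For $u\in I$, apply Eq. (38) in both directions between the times $t$ and $ut$. Bound its first term by Eq. (39), which is allowed once $t$ is large. This yields

$$\Theta(R,t)^{1/2}\le C\epsilon\,(t/R^d)^{1/2}+(1+C\epsilon)\,\Theta\big((1-3\epsilon)R,\,ut\big)^{1/2},$$

$$\Theta\big(R/(1-3\epsilon),\,ut\big)^{1/2}\le C\epsilon\,(t/R^d)^{1/2}+(1+C\epsilon)\,\Theta(R,t)^{1/2}.$$

Take the root mean square over $u\in I$ and use Eq. (40). The upper and lower limits of $\Theta(R,t)/(t\,\bar s(R))$ are then both $c_*+O(\epsilon)$. Letting $\epsilon\to0$ proves Eq. (7).

By Eq. (7), there is a constant $C_2$ such that $\Theta(R,t)\ge ct/R^d$ whenever $t$ is large and $R^d\ge C_2t$. Since $\Theta$ decreases with $R$, this bound and Eq. (39) give Eq. (5). Integration against $pR^{p-1}dR$ gives the statements on moments. Theorem 1 is proved. ∎

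## VIII. COMPARISON WITH CHALKER'S SCALING AND WITH CLASSICAL WALKS

In Chalker's ansatz the momentum $k$ enters only through the combination $y=kt^{1/d}$. We can test this at small $y$, under the assumptions of Theorem 1, on the function

$$\phi(k,t)=\sum_{j=1}^d\sum_x(1-\cos kx_j)\,P_t(x).$$

It lies between $c\sum_{|x|\le1/k}k^2|x|^2P_t(x)$ and $C\sum_x\min\{1,k^2|x|^2\}P_t(x)$. By Eq. (5), for small $y$ we have $\Theta(1/k,t)\le\frac12\Theta(R,t)$ whenever $kR$ is less than a small constant. Integration by parts then gives, for large $t$ and small $y$,

$$\phi(k,t)\asymp\begin{cases}y,&d=1,\\ y^2\ln(1/y),&d=2,\\ y^2,&d\ge3.\end{cases} \tag{41}$$

The first and third lines are the time-domain counterparts of the leading linear and quadratic terms proposed in Ref. [6]. The second line shows that at weak Gaussian hopping the two-dimensional system has the critical scale $t^{1/2}$ in both symmetry classes. Its small-momentum behavior, however, contains a logarithm and is not a power series in $y$.

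Equation (7) is exactly the tail of a classical walk with jump rates $c_*s(x)$. For $d\ge3$ that walk has a positive diffusion constant, whereas Eq. (6) gives $\langle r^2\rangle/t\to0$. The quantum particle keeps the long flights of the walk and loses its diffusive core. The same number $d$ then governs the growth of the packet, the decay of the tail and the threshold for divergent moments. Reference [6] found this relation for the Wegner–Grossmann walks on fractals, with the walk dimension in place of $d$.

## IX. CONCLUSION

We have considered Gaussian hopping obeying Eq. (4), with site energies of finite variance obeying Eq. (3). For $b\le b_0(d,m)$, in every dimension and for $\beta=1,2$, we have proved the following.

**(i)** When the hopping is truncated at a range $L$, the resolvent is local on the scale $L$, uniformly in $L$ and in the spectral parameter.

**(ii)** The moments of order $p<d$ of the averaged wave packet grow like $t^{p/d}$. For $d\ge3$, Wegner's law holds at imaginary frequency at every energy where $\rho_\eta$ stays bounded below.

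**(iii)** The probability to be farther than $R\gg t^{1/d}$ at a large time is proportional to $t/R^d$. Its coefficient involves only the bare hopping variance and the exact density of states. Equation (33) explains why the fractal dimension does not enter, a universality noted in Ref. [6]. A long flight starts from the whole packet and ends anywhere in a second one, and the Ward identity fixes the total weight of each regardless of its shape.

We have not proved that the rescaled packet converges to a unique scaling function. Nor have we treated its multifractal core at $|x|\ll t^{1/d}$. For $d\ge3$ some restriction on $b$ is presumably necessary, since strong hopping is expected to produce a metal.
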